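# SignAhead: shortening the messages of SignSVRG via pre-drawn directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sign-based methods for non-convex sums of $n$ smooth functions on $\mathbb R^d$. SignSVRG and its successors evaluate all $d$ coordinates of every gradient they sample. We show that, in high dimension, most of this information is unnecessary. Under $\ell_1$-smoothness, the best known oracle complexity is reached with $O(\sqrt n)$ directional derivatives per oracle call, whatever the dimension. The guarantee also holds for $\sqrt d\,\|\nabla f\|_2$ in place of $\|\nabla f\|_1$. In high dimension, the total number of derivatives is optimal up to a constant, and the communication is optimal among all protocols up to the length of a float. We obtain polynomial savings in every other non-Euclidean $\ell_q$ geometry. Finally, under random reshuffling and $\ell_1$-smoothness, we lower the leading dependence on $n$ from $n$ to $n^{3/5}$.

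## 1 Introduction

This work concerns the cost of finding an almost stationary point of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
The $f_i$ need not be convex, and their gradients are $L_q$-Lipschitz from $\ell_q$ to its dual $\ell_p$. Starting from $x_1$ with $f(x_1)-\inf f\le\Delta$, we want a point $x$ with $\mathbb E\|\nabla f(x)\|_1\le\varepsilon$. The benchmark is sign gradient descent,
$$x_{t+1}=x_t-\gamma\operatorname{sign}(\nabla f(x_t)),\tag{SignGD}$$
whose number of steps is of order
$$N\triangleq d^{2/q}L_q\Delta/\varepsilon^2 .$$
We assume $N\ge1$ throughout.

Sign methods owe their popularity to cheap communication [2], so we count two resources. Worker $i$ holds $f_i$ and talks to a center, and all parties share a random seed. A *call* is the evaluation by one worker of its gradient, or part of it, at one point. A *word* is a signed coordinate index or a float. Floats are treated as exact, as in [1].

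Chzhen and Schechtman [1] brought variance reduction to sign methods. After tuning, their main theorem [1, Theorem 2] gives $O(nd^{1+1/q}L_q\Delta/\varepsilon^2)$ calls for SignSVRG, with messages of at least $d$ bits. Jiang, Yang, Yang and Zhang [3] obtained $O(n+\sqrt n\,dL_2\Delta/\varepsilon^2)$ calls with SSVR-FS. Jiang, Li and Zhang [4] extended this to compressed messages with DVR-Sign-FS. These are the best guarantees we know for sign methods. For Euclidean stationarity in high dimension, the factor $\sqrt n$ cannot be improved [5].

All these methods maintain a $d$-dimensional gradient estimate. Random sparsification, as in [4, 6], trades shorter messages for more of them, and leaves the order of the total communication unchanged.

**Contributions.** We strengthen [1, Theorem 2] under its own assumption.

1. For $q\le2$, our method makes $O(n+\sqrt nN)$ calls, each returning only $O(\sqrt n\,d^{2/p})$ numbers (Theorem 1 and Corollary 1). For $q=1$, the geometry advocated in [1], the message length does not depend on $d$. In that case we also bound the larger quantity $\sqrt d\,\|\nabla f\|_2$.
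2. For $q>2$, we divide the leading communication term of [3, 4] by $d^{1-2/q}$, without making more calls (Theorem 2).
3. We prove a lower bound for all protocols. It matches our communication whenever $N\le\max\{\sqrt n,d^{1-2/p}\}$ and $N$ exceeds a constant (Theorem 3).
4. For $q=1$ and data visited by random reshuffling, $O(n+n^{3/5}N)$ visits suffice (Theorem 4). The bounds we know in that model [7, 8] have leading term linear in $n$.

The table compares worst-case guarantees, with one worker per component. Each entry multiplies $L_q\Delta/\varepsilon^2$. We omit constants, the initial pass and the difference between bits and words. The results of [3, 4] are converted using $L_2\le dL_1$ and $L_2\le L_\infty$.

| Method | Calls, $q=1$ | Communication, $q=1$ | Calls, $q=\infty$ | Communication, $q=\infty$ |
|---|---|---|---|---|
| SignGD | $nd^2$ | $nd^3$ | $n$ | $nd$ |
| Coordinate descent | $nd^2$ | $nd^2$ | $nd^2$ | $nd^2$ |
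| SignSVRG [1] | $nd^2$ | $nd^3$ | $nd$ | $nd^2$ |
| [3, 4] | $\sqrt n\,d^2$ | $\sqrt n\,d^3$ | $\sqrt n\,d$ | $\sqrt n\,d^2$ |
| This work | $\sqrt n\,d^2$ | $\min\{nd^2,\sqrt n\,d^3\}$ | $\min\{n,\sqrt{nd}\}$ | $\sqrt n\,d$ |

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the basis vectors and $u^j$ for the coordinates of $u$. The restriction of $u$ to $B\subset\{1,\dots,d\}$ is $u_B$. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The point $\bar x_T$ is drawn uniformly from $x_1,\dots,x_T$. We set $\operatorname{sign}(0)=1$ and repeatedly use
$$a\operatorname{sign}(b)\ge|a|-2|a-b|,\qquad a,b\in\mathbb R.\tag{1}$$

## 2 The core trick: one bit per step

We first explain the idea in the simplest case. The whole paper works under the following assumption, taken from [1].

**Assumption 1.** For some Hölder conjugates $p,q\in[1,\infty]$ and $L=L_q>0$, every $f_i$ is differentiable and
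$$\|\nabla f_i(x)-\nabla f_i(y)\|_p\le L\|x-y\|_q\quad\text{for all }x,y.$$

We call any function $g$ with this property *smooth*. Translates and averages of smooth functions are smooth. Integration along a segment gives
$$|R_y(z)|\le\tfrac L2\|z\|_q^2,\qquad\text{where }R_y(z)\triangleq g(y+z)-g(y)-\langle\nabla g(y),z\rangle.\tag{2}$$

Take $q=1$, draw independent uniform coordinates $j_t$, and consider the sign version of randomized coordinate descent [9]:
$$x_{t+1}=x_t-\gamma\operatorname{sign}(\partial_{j_t}f(x_t))\,e_{j_t}.$$
By (2), $f(x_{t+1})\le f(x_t)-\gamma|\partial_{j_t}f(x_t)|+L\gamma^2/2$. Since $j_t$ is independent of $x_t$, summation gives
$$\mathbb E\|\nabla f(\bar x_T)\|_1\le d\Big(\frac{\Delta}{\gamma T}+\frac{L\gamma}2\Big).$$
The best $\gamma$ yields $d\sqrt{2L\Delta/T}$, which is the rate of SignGD. A single bit per step therefore suffices, but computing this bit takes $n$ calls.

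**What the example suggests.** A recursive gradient estimator [10, 11] stays accurate for $\sqrt n$ steps at a cost of $\sqrt n$ calls per step. During these steps, the iteration above consults at most $\sqrt n$ coordinates. We can draw them ahead of time and maintain only those. Each draw has no influence on the trajectory before its turn, so it is still independent of the current point when it is used. This independence would be lost if we optimized repeatedly over a random block.

## 3 Smoothness along random directions

To handle $q>1$, or steps in $\{\pm1\}^d$, we need to move many coordinates at once. Assumption 1 alone would charge a random step as much as a worst-case one. We show that it costs much less. In this section $q\le2$ and $M\triangleq d^{1-2/p}$, so that
$$\|u\|\le\sqrt M\|u\|_p,\qquad\|u\|_q\le\sqrt M\|u\|.$$

**Lemma 1.** Let $g$ be smooth and $Z=\sum_lZ_l$, where the $Z_l$ are independent and take finitely many values. Suppose that $|\mathbb Eg(y+Z_l)-g(y+\mathbb EZ_l)|\le A_l$ for all $y$, and set $A=\sum_lA_l$. Then, for all $x$,
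$$|\mathbb Eg(x+Z)-g(x+\mathbb EZ)|\le A,\qquad\|\mathbb E\nabla g(x+Z)-\nabla g(x+\mathbb EZ)\|_p^2\le4LA.$$

*Proof.* Replacing the $Z_l$ by their means one at a time gives the first bound. Thus $\phi(x)=\mathbb Eg(x+Z)-g(x+\mathbb EZ)$ is a difference of two smooth functions with $|\phi|\le A$. For $\|u\|_q=1$ and $t>0$, (2) gives
$$2t\langle\nabla\phi(x),u\rangle\le\phi(x+tu)-\phi(x-tu)+2Lt^2\le2A+2Lt^2.$$
Optimize over $t$ and $u$. ∎

Lemma 1 controls the bias. For the variance, the Efron–Stein inequality [12, Theorem 3.1], applied to each coordinate of a vector-valued map $\Phi$, gives
$$\operatorname{Var}\Phi(x+Z)\le\sum_l\sup_y\mathbb E\|\Phi(y+Z_l)-\Phi(y)\|^2.\tag{3}$$

**Lemma 2.** Let $g$ be smooth. Let $\zeta$ have independent uniform signs on a set of at most $r$ coordinates and vanish elsewhere. For all $y$, $j$ and $\gamma>0$,
$$\mathbb E|\partial_jg(y+\gamma\zeta)-\partial_jg(y)|^2\le3L^2\gamma^2r,$$
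$$\mathbb E\|\nabla g(y+\gamma\zeta)-\nabla g(y)\|^2\le3ML^2\gamma^2r,\qquad\mathbb E|R_y(\gamma\zeta)|\le2L\gamma^2r.$$

*Proof.* We may assume that the support is $\{1,\dots,r\}$. Apply Lemma 1 to $Z_l=\gamma\zeta^le_l$, with $A_l=L\gamma^2/2$. It gives
$$\|\mathbb E\nabla g(y+\gamma\zeta)-\nabla g(y)\|_p^2\le2L^2\gamma^2r.$$
Each $Z_l$ changes the gradient by at most $L\gamma$ in $\ell_p$. Using (3) with $\Phi=\partial_jg$ and with $\Phi=\nabla g$ proves the first two bounds.

For the third, let $y_l=y+Z_1+\dots+Z_l$. By (2), $R_y(\gamma\zeta)$ differs by at most $L\gamma^2r/2$ from
$$\gamma\sum_{l=1}^r\zeta^l\big(\partial_lg(y_{l-1})-\partial_lg(y)\big).$$
The summands are martingale differences. By the first bound, this expression has second moment at most $3L^2\gamma^4\sum_l(l-1)\le\frac32L^2\gamma^4r^2$. Finally, $\frac12+\sqrt{3/2}\le2$. ∎

**The directions.** Set $w=\lfloor d^{2/p}\rfloor$. Then $Mw\le d$, and $w=1$ when $q=1$. Split the coordinates into blocks $B_1,\dots,B_w$ of size $\lfloor d/w\rfloor$ or $\lceil d/w\rceil$. All sizes lie in $[d/(2w),2d/w]$. We draw independent directions $\zeta_1,\dots,\zeta_w$ in one of two ways.

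- **Variant 1 (dense).** $\zeta_a$ has independent uniform signs on $B_a$ and vanishes elsewhere. We set $r=\lceil d/w\rceil$.
- **Variant 2 (sparse).** $\zeta_a$ is uniform on $\{\pm e_j:j\in B_a\}$. We set $r=1$.

Let $s=wr$. In both variants, Lemma 2 applies to $\zeta_a$ after conditioning on its support, and
$$\mathbb E\langle u,\zeta_a\rangle^2\le\frac{2s}d\|u_{B_a}\|^2.\tag{4}$$
The next lemma allows each direction to be oriented after it is seen.

**Lemma 3.** Let $\sigma_a\in\{\pm1\}$ be any function of $\zeta_a$, and let $Z=-\gamma\sum_a\sigma_a\zeta_a$. For every smooth $g$ and every $x$,
$$\mathbb Eg(x+Z)\le g(x)+\langle\nabla g(x),\mathbb EZ\rangle+6L\gamma^2s,$$
$$\mathbb E\|\nabla g(x+Z)-\nabla g(x)\|^2\le41ML^2\gamma^2s.$$

*Proof.* The vectors $Z_a=-\gamma\sigma_a\zeta_a$ are independent. Since $\zeta_a$ is symmetric, every $\psi\ge0$ satisfies
$$\mathbb E\psi(Z_a)\le\mathbb E[\psi(\gamma\zeta_a)+\psi(-\gamma\zeta_a)]=2\,\mathbb E\psi(\gamma\zeta_a).\tag{5}$$
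By (4) and Cauchy–Schwarz, $\|\mathbb EZ_a\|^2\le2\gamma^2s/d$. The blocks are disjoint and $Mw\le d$, so
$$\|\mathbb EZ_a\|_q^2\le2\gamma^2r,\qquad\|\mathbb EZ\|_q^2\le2\gamma^2s.$$
Now (5), Lemma 2 and (2) give
$$|\mathbb Eg(y+Z_a)-g(y+\mathbb EZ_a)|=|\mathbb ER_y(Z_a)-R_y(\mathbb EZ_a)|\le5L\gamma^2r.$$
Hence Lemma 1 applies with $A=5L\gamma^2s$. Together with $R_x(\mathbb EZ)\le L\gamma^2s$, it proves the first claim. It also gives
$$\|\mathbb E\nabla g(x+Z)-\nabla g(x)\|^2\le M(\sqrt{20}+\sqrt2)^2L^2\gamma^2s\le35ML^2\gamma^2s.$$
By (3), (5) and Lemma 2, the variance of $\nabla g(x+Z)$ is at most $6ML^2\gamma^2s$. ∎

## 4 Main results: SignAhead (Variant 1) and (Variant 2)

> **Algorithm 1 (SignAhead, $q\le2$).** Input: $x_1,\gamma,T,K$.
>
> Split $\{1,\dots,T\}$ into epochs of $K$ consecutive steps, the last possibly shorter. At the start of an epoch $E$, draw independent copies $\zeta_{u,a}$ of $\zeta_a$, for $u\in E$ and $a\le w$. Then, for each $t\in E$:
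>
> 1. If $t$ is the first step of $E$, every worker $i$ sends the numbers $\langle\nabla f_i(x_t),\zeta_{u,a}\rangle$. The center stores their averages over $i$ as $c_{u,a}$.
> 2. Otherwise, draw a batch $I_t$ of $K$ independent uniform indices. Each $i\in I_t$ sends the numbers $\langle\nabla f_i(x_t)-\nabla f_i(x_{t-1}),\zeta_{u,a}\rangle$. The center adds their batch averages to $c_{u,a}$.
> 3. The center broadcasts $w$ signs, and all parties set
> $$x_{t+1}=x_t-\gamma\sum_{a=1}^w\operatorname{sign}(c_{t,a})\,\zeta_{t,a}.$$

**Description.** Variant 1 takes steps in $\{\pm\gamma\}^d$, like SignSVRG. Variant 2 takes steps in $\{0,\pm\gamma\}^d$ and needs only partial derivatives. Neither requires a full gradient, even at the start. Unlike SignSVRG, neither takes $L$ as an input.

Progress is naturally measured in the norm $\nu(u)=\sum_a\mathbb E|\langle u,\zeta_a\rangle|$. It satisfies
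$$\text{Variant 1: }\ \nu(u)\ge\frac1{\sqrt2}\sum_a\|u_{B_a}\|\ge\frac{\|u\|_1}{\sqrt{2r}},\qquad\text{Variant 2: }\ \nu(u)\ge\frac w{2d}\|u\|_1.\tag{6}$$
The first inequality is Khintchine's, with the constant of Szarek [13].

**Theorem 1.** Let Assumption 1 hold with $q\le2$. For all $\gamma>0$ and $K,T\ge1$, both variants satisfy
$$\frac1T\sum_{t=1}^T\mathbb E\,\nu(\nabla f(x_t))\le\frac{\mathbb E[f(x_1)-f(x_{T+1})]}{\gamma T}+25L\gamma s.$$

*Proof.* Write $\delta_t(i)=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$. For the analysis only, let $v_t=\nabla f(x_t)$ at the first step of an epoch, and otherwise
$$v_t=v_{t-1}+\frac1K\sum_{i\in I_t}\delta_t(i).$$
By linearity, the numbers used at step $t$ are $c_{t,a}=\langle v_t,\zeta_{t,a}\rangle$. By induction, $(x_t,v_t)$ is a function of the batches up to time $t$ and of the directions $\zeta_{u,a}$ with $u<t$. It is therefore independent of $(\zeta_{t,a})_a$, and Lemma 3 applies conditionally on $(x_t,v_t)$.

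Let $\xi_t=v_t-\nabla f(x_t)$. The second bound of Lemma 3, with $g=f_i$, gives $\mathbb E\|\delta_t(i)\|^2\le41ML^2\gamma^2s$. The error $\xi_t$ is a sum of fewer than $K$ martingale differences, each a centered average of $K$ conditionally independent samples. Hence
$$\mathbb E\|\xi_t\|^2\le41ML^2\gamma^2s.$$
By (4), $\nu(u)\le\sqrt{2sw/d}\,\|u\|$. Since $Mw\le d$, we get $\mathbb E\nu(\xi_t)\le\sqrt{82}\,L\gamma s$.

The first bound of Lemma 3, with $g=f$, and (1) give
$$\mathbb E[f(x_{t+1})\mid x_t,v_t]\le f(x_t)-\gamma\nu(\nabla f(x_t))+2\gamma\nu(\xi_t)+6L\gamma^2s.$$
Take expectations, sum over $t$, and use $6+2\sqrt{82}\le25$. ∎

**Corollary 1.** Take $\gamma=\sqrt{\Delta/(25LsT)}$ and $K=\min\{T,\lceil\sqrt n\rceil\}$. Both variants satisfy
$$\mathbb E\|\nabla f(\bar x_T)\|_1\le40\,d^{1/q}\sqrt{L\Delta/T}.$$
For $q=1$, Variant 1 satisfies the stronger bound
$$\sqrt d\ \mathbb E\|\nabla f(\bar x_T)\|\le15\,d\sqrt{L_1\Delta/T}.\tag{7}$$
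The algorithm makes at most $2n+6\sqrt n\,T$ calls. Each call returns at most $2\sqrt n\,d^{2/p}$ directional derivatives, and their total number is at most $10\,nd^{2/p}T$.

The proof is in Appendix A. In particular, accuracy $\varepsilon$ takes $O(n+\sqrt nN)$ calls and $O(nd^{2/p}N)$ words. Since $\|u\|^2\le\|u\|_1\|u\|_p$, our bound also controls both stationarity measures of [1, Theorem 2].

**Remark 1 (On the norm).** It is suggested in [1, Remark 2] that, when $L_1\approx1/d$, the Euclidean rate could be dimension-free provided the gradients are dense. Bound (7) gives this without any density condition. Euclidean accuracy $\varepsilon$ takes $O(n+\sqrt n\,dL_1\Delta/\varepsilon^2)$ calls. The guarantees for sign steps in [3, 4] have $L_2$ in place of $L_1$. One always has $L_1\le L_2$, and the ratio can be as large as $d$.

**Communication cost.** The center sends $w$ bits per step. Even delivering them to each worker separately costs only $nwT$ bits. For $q=1$, the whole run therefore uses $O(N)$ words per worker. When $d\gg N$, this is less than SignSVRG spends on its first reference gradient.

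### 4.1 The case $q\ge2$

For $q\ge2$ we keep the usual step $x_{t+1}=x_t-\gamma\operatorname{sign}(v_t)$. The saving now comes from the small $\ell_1$ norm of the increments. Set
$$\lambda=L\gamma d^{2/q},\qquad\kappa=d^{1/2-1/q},\qquad h=\frac\lambda{d\sqrt n},$$
$$K=\lceil\sqrt n\rceil,\qquad k=\lceil\sqrt n/\kappa\rceil,\qquad b=\lceil\kappa\sqrt n\rceil.$$
Let $Q(z)=h\lfloor z/h+U\rfloor$ coordinatewise, with a fresh $U$ uniform on $[0,1]^d$ at each use. The vector $Q(z)$ is sent as a list of $\|Q(z)\|_1/h$ signed indices. At position $l\in\{0,\dots,K-1\}$ of an epoch, the center sets
$$v_t=\begin{cases}\nabla f(x_t),&l=0,\\ v_{t-k}+\sum_{i=1}^nQ\big((\nabla f_i(x_t)-\nabla f_i(x_{t-k}))/n\big),&l>0\text{ and }k\mid l,\\ v_{t-1}+\sum_{i\in I_t}Q\big(\delta_t(i)/b\big),&\text{otherwise},\end{cases}$$
where $I_t$ consists of $b$ independent uniform indices.

**Theorem 2.** Let Assumption 1 hold with $q\ge2$. For all $\gamma>0$,
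$$\mathbb E\|\nabla f(\bar x_T)\|_1\le\frac\Delta{\gamma T}+4L\gamma d^{2/q}.$$
With the best $\gamma$, accuracy $\varepsilon$ takes $O(n+\min\{n,\kappa\sqrt n\}N)$ calls and $O(nd+\sqrt n\,dN)$ words in expectation.

The proof is in Appendix A. If Assumption 1 holds for some $q<2$, it holds for $q=2$ with constant $ML$, and $N$ is unchanged. Choosing the better method thus gives, for every $q\in[1,\infty]$, an expected communication of
$$O\big(\min\{nd^{2/p}N,\ nd+\sqrt n\,dN\}\big)\ \text{words}.\tag{8}$$

### 4.2 On the impossibility of shorter messages

We consider two classes of randomized methods, with worst-case budgets.

- In a *protocol*, each worker knows its whole function and computes for free. Workers write bits on a common board. The board and the shared randomness determine the next speaker, the end of the run and the output.
- A *derivative method* adaptively chooses triples $(i,x,u)$ and receives the real numbers $\langle\nabla f_i(x),u\rangle$.

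**Theorem 3.** For each $q\in[1,\infty]$ there are $c_q,C_q>0$ with the following property. Let $N\ge C_q$. Suppose that a method returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_1\le\varepsilon$ whenever Assumption 1 holds and $f(x_1)-\inf f\le\Delta$. Then its budget, in bits or in derivatives, is at least
$$c_q\,n\min\{d,\ d^{2/p}N\}.$$

The proof is in Appendix A. The bound matches (8), up to the length of a word, when $N\le\max\{\sqrt n,d^{1-2/p}\}$. For $q=1$ and $C_1\le N\le d$, the derivative complexity is $\Theta(nN)$. If moreover $N\ge\sqrt n$, any method making $O(\sqrt nN)$ calls must send $\Omega(\sqrt n)$ bits per call on average.

### 4.3 Sampling without replacement

Suppose now that the workers are visited in passes, each following a fresh uniform permutation, with at most two calls per visit. The recursive estimator becomes biased, because the trajectory carries information about which workers have been used. Revealing one noisy bit per step keeps this information small.

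Take $q=1$ and Variant 2, and let $j_t$ be the coordinate of step $t$. Each epoch uses two passes. The first computes the reference values. The second supplies the $I_t$ as consecutive batches of size $b$, and its remainder is discarded. The step is
$$x_{t+1}=x_t-\gamma\operatorname{sign}\big(v_t^{j_t}+L\gamma W_t\big)e_{j_t},$$
with independent standard Gaussian $W_t$. In [1], noise under the sign makes the step unbiased up to scale. Here it hides the order of the data.

**Theorem 4.** Let Assumption 1 hold with $q=1$. Let $n\ge4$, $K=\lfloor n^{2/5}\rfloor$ and $b=\lfloor n/(2K)\rfloor$. For all $\gamma>0$,
$$\mathbb E\|\nabla f(\bar x_T)\|_1\le d\Big(\frac\Delta{\gamma T}+33L\gamma\Big).$$
With the best $\gamma$, accuracy $\varepsilon$ takes $O(n+n^{3/5}N)$ visits, discarded ones included, and $O(nN)$ words.

The proof is in Appendix B.

### 4.4 Connection with coordinate descent and CORE

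Coordinate descent [9] already has the total communication of Corollary 1, but it calls every worker at every step. CORE [14] also uses every worker at every step. It projects gradients on common Gaussian vectors and has communication governed by the trace of the Hessian. Binary decisions along random directions appear in [15], and block updates are combined with variance reduction in [16]. What Corollary 1 adds is that the optimal communication can be attained with $\sqrt n$ calls per step, and with sign steps.

The estimator $v_t$ is that of SARAH and SPIDER [10, 11]. Section 4.1 combines nested estimators [17] with randomized rounding, in the spirit of distributed count tracking [18]. Lemma 1 joins Lindeberg's replacement method to Landau's inequality. Theorem 3 follows the information-theoretic approach to distributed mean estimation [19]. Theorem 4 adapts to permutations the principle that privacy prevents adaptive overfitting [20].

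## 5 Conclusion

Drawing the directions of an epoch in advance lets a variance-reduced sign method ignore most of each gradient. Under $\ell_1$-smoothness, this gives the best known number of calls with dimension-free messages and a stronger stationarity measure.

Several limitations remain. We gain nothing for $q=2$. The lower bound does not match (8) at very high accuracy, and we do not know whether the exponent $3/5$ is sharp. Finally, the dense projections of Variant 1 cost up to $O(d\sqrt n)$ arithmetic operations per call, an overhead that Variant 2 does not have.

## A Remaining proofs

**Proof of Corollary 1.** Theorem 1 gives $\mathbb E\nu(\nabla f(\bar x_T))\le10\sqrt{L\Delta s/T}$. By (6) and $r\le2d/w$, both variants satisfy
$$\mathbb E\|\nabla f(\bar x_T)\|_1\le20\sqrt2\,\frac d{\sqrt w}\sqrt{\frac{L\Delta}T}.$$
The first claim follows from $w\ge d^{2/p}/2$. For Variant 1 with $q=1$, we have $s=d$ and $\|u\|\le\sqrt2\,\nu(u)$, which gives (7).

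There are at most $2T/K$ epochs, hence at most $2nT/K+2KT$ calls. Each call returns at most $wK$ numbers. The counts follow from $K\le2\sqrt n$ and $T/K\le1+T/\sqrt n$. ∎

**Proof of Theorem 2.** Since $p\le2$ and $\|\delta_t(i)\|_p\le L\gamma d^{1/q}$, we have
$$\|\delta_t(i)\|_1\le\lambda,\qquad\|\delta_t(i)\|^2\le\kappa^2\lambda^2/d.$$
A coordinatewise computation gives
$$\mathbb EQ(z)=z,\qquad\operatorname{Var}Q(z)\le h\|z\|_1,\qquad\mathbb E\|Q(z)\|_1=\|z\|_1.$$

Unroll the recursion for $v_t$ back to the start of the epoch. The error $v_t-\nabla f(x_t)$ is a sum of sampling and rounding errors. Each is centered given what precedes it, so they are orthogonal.

At most $k-1$ sampling errors occur, with total variance at most $\frac{k-1}b\kappa^2\lambda^2/d\le\lambda^2/d$. The arguments of $Q$ in this sum have total $\ell_1$ norm at most $l\lambda\le\sqrt n\lambda$. Rounding therefore contributes at most $h\sqrt n\lambda=\lambda^2/d$. It follows that $\mathbb E\|v_t-\nabla f(x_t)\|_1\le\sqrt2\lambda$. By (1) and (2),
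$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\gamma\,\mathbb E\|\nabla f(x_t)\|_1+(2\sqrt2+\tfrac12)\gamma\lambda.$$
Summation proves the bound, and $T=\lceil16N\rceil$ steps suffice.

At most $1+2T/k$ steps involve all workers. The others cost $2b$ calls each and occur only if $\kappa<\sqrt n$. This gives the number of calls. Exact gradients take at most $nd+\sqrt n\,dT$ floats. The expected number of signed indices is at most $2\lambda T/h=2\sqrt n\,dT$. End-of-list marks and broadcasts add $O(\sqrt n\,dT)$ words. ∎

Theorem 3 rests on the following statement.

**Proposition 1.** Let $A\in\mathbb R^{d\times k}$ satisfy $\|Az\|_p\le\|z\|$ and $\|Az\|_1\ge\alpha\|z\|_1$ for all $z$, with $\alpha>0$. If a method has budget $B\le nk/4$ and the accuracy required in Theorem 3, then
$$\varepsilon^2\ge2\cdot28^{-4}\,\alpha^2kL\Delta.$$

*Proof.* Translate so that $x_1=0$. Let $X_i\sim\mathcal N(0,nI_k)$ be independent, so that their mean $\bar X$ is standard Gaussian. Set $\tau^2=2L\Delta/(28^2k)$ and
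$$f_i(x)=\tfrac L2\|A^\top x\|^2-\tau\langle X_i,A^\top x\rangle.$$
By duality, $\|AA^\top x\|_p\le\|x\|_q$, so Assumption 1 holds. The initial gap is at most $\tau^2\|\bar X\|^2/(2L)$. It is thus at most $\Delta$ on the event $\mathcal G=\{\|\bar X\|^2\le28^2k\}$, whose complement has probability at most $28^{-2}$. On every input, we stop the method when its budget is spent.

Let $\Pi$ consist of the transcript and all the randomness of the method. We claim that the $X_i$ are independent given $\Pi$, and that
$$\mathbb E\operatorname{Var}(\bar X\mid\Pi)=\frac1{n^2}\sum_i\mathbb E\operatorname{Var}(X_i\mid\Pi)\ge\frac k2.\tag{9}$$

For a protocol with fixed randomness, the inputs that produce a given transcript form a product set. This gives the independence. The mutual informations $J_i=I(X_i;\Pi)$, in nats, satisfy $\sum_iJ_i\le I(X;\Pi)\le B$. Since the Gaussian maximizes entropy for a given variance,
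$$\mathbb E\operatorname{Var}(X_i\mid\Pi)\ge nk\,e^{-2J_i/k}\ge n(k-2J_i).$$
This proves (9).

For a derivative method, each answer reveals one linear form of one $X_i$. By successive Gaussian conditioning, the $X_i$ remain independent. After $m_i$ queries to worker $i$, the covariance of $X_i$ is $n$ times a projector of rank at least $k-m_i$. Again (9) follows.

Let $X'$ be a conditionally independent copy of $X$ given $\Pi$, with objective $\tilde f$ and event $\mathcal G'$. Set $Y=\bar X-\bar X'$, and let $j$ be a uniform coordinate. By (9), $1\le\mathbb E|Y^j|^2\le2$. Also $\mathbb E|Y^j|^4\le48$. Hölder's inequality gives
$$\frac{\mathbb E\|Y\|_1}k=\mathbb E|Y^j|\ge\frac{(\mathbb E|Y^j|^2)^{3/2}}{(\mathbb E|Y^j|^4)^{1/2}}\ge\frac17.$$

On the other hand, $\tau\alpha\|Y\|_1\le\|\nabla f(\hat x)\|_1+\|\nabla\tilde f(\hat x)\|_1$, and $(X',\Pi)$ has the law of $(X,\Pi)$. We use the guarantee of the method on $\mathcal G\cap\mathcal G'$ and Cauchy–Schwarz on its complement:
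$$\frac17\le\frac{2\varepsilon}{\tau\alpha k}+\sqrt{2\cdot\frac2{28^2}}=\frac{2\varepsilon}{\tau\alpha k}+\frac1{14}.$$
Hence $\varepsilon\ge\tau\alpha k/28$. ∎

**Proof of Theorem 3.** If $q\ge2$, take $k=d$ and $A=d^{1/2-1/p}I$. Then $\alpha^2k=d^{2/q}$, and Proposition 1 excludes the budget $nd/4$ as soon as $N>28^4/2$.

Now let $q<2$. Set
$$m=\min\{d,\ d^{2/p}N/C_q\},\qquad k=\max\{1,\lfloor m/4\rfloor\}.$$
Then $d^{2/p}\le m\le8k$ and $k\le m$. It suffices to find $A$ with $\alpha\ge a_pd/k$, where $a_p>0$ depends only on $p$. Indeed, a budget of $nk/4$ would then force $k\ge2\cdot28^{-4}a_p^2\,d^{2/p}N$. This contradicts $k\le m$ for large $C_q$.

If $p=\infty$ or $k=1$, let $A$ repeat each coordinate $\rho=\lfloor d/k\rfloor$ times, pad with zeros, and multiply by $\rho^{-1/p}$. Then $\alpha=\rho^{1-1/p}\ge d/(\sqrt8\,k)$.

Otherwise $p<\infty$ and $k\le d/4$. Let $G\in\mathbb R^{d\times k}$ and $g\in\mathbb R^d$ have independent standard Gaussian entries. For any norm with $|\cdot|\le\theta\|\cdot\|$, the Chevet–Gordon inequalities [21] state that
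$$\mathbb E|g|-\theta\sqrt k\le\mathbb E\min_{\|z\|=1}|Gz|\le\mathbb E\max_{\|z\|=1}|Gz|\le\mathbb E|g|+\theta\sqrt k.$$
They give
$$\mathbb E\min_{\|z\|=1}\|Gz\|_1\ge\sqrt{2/\pi}\,d-\sqrt{dk}\ge d/4,$$
$$\mathbb E\max_{\|z\|=1}\|Gz\|_p\le\sqrt p\,d^{1/p}+\sqrt k\le(\sqrt{8p}+1)\sqrt k.$$
For some realization, the ratio of this minimum to this maximum is at least the ratio of their expectations. Divide that matrix by the maximum and use $\|z\|\ge\|z\|_1/\sqrt k$. This gives $A$ with $a_p=1/(4\sqrt{8p}+4)$. ∎

## B Convergence under random reshuffling

**Lemma 4.** Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, and let $Y$ take finitely many values, with conditional law $P_\pi$. Suppose that
$$\sum_y\Big(\sqrt{P_\pi(y)}-\sqrt{P_{\pi'}(y)}\Big)^2\le\eta^2$$
whenever $\pi$ and $\pi'$ differ by a transposition. Let $|u_y(i)|\le\lambda$ for all $y,i$, and let $0\le m\le n/2$. Then
$$\beta(\pi,y)\triangleq\frac1{n-m}\sum_{l>m}u_y(\pi_l)-\frac1n\sum_iu_y(i)$$
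satisfies $\|\beta(\pi,Y)\|_{L^2}\le\lambda(\eta+\sqrt{2/n})$.

*Proof.* The case $m=0$ is trivial. Otherwise, draw positions $l\le m<l'$ uniformly and independently, and let $\pi'$ be $\pi$ with these positions exchanged. Set $F=u_y(\pi_{l'})-u_y(\pi_l)$. Averaging over $l,l'$ gives $\beta=\frac mn\mathbb E_{l,l'}F$.

Write $a=\sqrt{P_\pi(y)}$, $a'=\sqrt{P_{\pi'}(y)}$ and $\beta'=\beta(\pi',y)$. The exchange preserves the law of $\pi$ and changes the sign of $F$. Therefore
$$\mathbb E\beta(\pi,Y)^2=\frac m{2n}\,\mathbb E_{\pi,l,l'}\sum_yF\cdot(\beta a^2-\beta'a'^2).$$
We decompose
$$\beta a^2-\beta'a'^2=(\beta a+\beta'a')(a-a')+(\beta-\beta')aa'.$$
We have $|F|\le2\lambda$, $|\beta-\beta'|\le4\lambda/n$ and $\sum_yaa'\le1$. Cauchy–Schwarz now yields
$$\|\beta\|_{L^2}^2\le\lambda\eta\|\beta\|_{L^2}+2\lambda^2/n,$$
which implies the claim. ∎

**Proof of Theorem 4.** Set $\lambda=L\gamma$. Fix an epoch and condition on its starting point and its coordinates $j_t$. Let $\pi$ be the permutation of its second pass, and let $Y$ be its vector of signs. The iterates of the epoch are functions of $Y$, and $\|\delta_t(i)\|_\infty\le\lambda$ for every value of $Y$.

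For a fixed history of signs, a transposition of $\pi$ changes at most two summands of $v_t^{j_t}$. Each changes by at most $2\lambda/b$. Before the sign is taken, the two Gaussian laws at step $t$ thus have Kullback–Leibler divergence at most $8/b^2$. Data processing and the chain rule give $\mathrm{KL}(P_\pi\|P_{\pi'})\le8K/b^2$. This divergence dominates the sum in Lemma 4, so the lemma applies with $\eta=\sqrt{8K}/b$.

Fix $t$ and $j=j_t$. The error $v_t^j-\partial_jf(x_t)$ is a sum of fewer than $K$ batch errors. Split the error of step $u$ into two parts.

- The first is the batch average of $\delta_u^j$ minus its average over the indices unused before that batch. These parts are martingale differences, each with variance at most $\lambda^2/b$.
- The second is the latter average minus the full average. At most $n/2$ indices have been used, so Lemma 4 bounds it.

Using Minkowski's inequality, $b\ge n/(4K)$ and $K^{5/2}\le n$, we obtain
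$$\|v_t^j-\partial_jf(x_t)\|_{L^2}\le\lambda\Big(\sqrt{\frac Kb}+\frac{\sqrt8\,K^{3/2}}b+K\sqrt{\frac2n}\Big)\le\lambda\big(2+4\sqrt8+\sqrt2\big)\le15\lambda.$$
Now remove the conditioning. By (1), (2) and $\mathbb E|W_t|\le1$,
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\gamma\,\mathbb E|\partial_{j_t}f(x_t)|+33\gamma\lambda.$$
As in Theorem 1, $j_t$ is independent of $x_t$, so $\mathbb E|\partial_{j_t}f(x_t)|=\mathbb E\|\nabla f(x_t)\|_1/d$. Summation proves the bound, and $T=O(N)$ steps suffice.

The run uses $2\lceil T/K\rceil$ passes of $n$ visits. Each visit sends at most as many words as its epoch has steps, for a total of at most $2nT$ words. ∎
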